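# Min-d-Occur in Random Order: A Sharp Threshold for Streams of Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ of $n$ elements each belong to at least $D$ sets of a stream, and that $k$ elements must be selected online so that each appears $d$ more times. Jain and Galhotra give a guarantee when $kd\log n$ is small compared with $D$, and observe that much larger values of $d$ work in practice. We determine how large $d$ can be when a worst-case collection of small sets arrives in uniformly random order and the stream length is known. For bounded $k$, bounded set size and $D-d\gg(D^2\log D)^{1/3}$, the optimal success probability falls from $1-o(1)$ to $o(1)$ at $\ln n=(1+o(1))D\,\Psi(d/D)$. The function $\Psi$ is given by a differential equation involving the logarithmic mean. The lower bound holds for streams of singletons. For sets of unrestricted size, we locate the transition in $\ln n$ within a constant factor, and show that it occurs strictly earlier when $d/D$ is a small constant.

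## 1 Introduction

Let $S_n$ be a set of $n$ elements whose subsets $S^1,\dots,S^\Delta$ arrive one at a time. Each set might hold one search query, or the few hash-tags of a tweet. In the *constrained min-d-occur* problem of Jain and Galhotra (2014), some $k$ elements are promised to appear $D$ times each, and the task is to select $k$ elements that will each appear $d$ more times. Their failure bound $O(kd\log n/D+1/n)$ gives no information once $kd\log n$ exceeds $D$. Their experiments remain accurate far beyond this range, and they leave the tightness of the guarantee open.

If an adversary orders the stream, high success probability requires $d=O(D/\log n)$ already for $k=1$ (Awerbuch et al., 1996), because active elements can vanish without warning. Jain and Galhotra, however, motivate their promise by streams whose statistics do not change abruptly. We formalize this premise by making the order random, while the adversary still chooses the sets.

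**Definition 1. Random-order min-d-occur.** *An instance consists of $\Delta$ subsets of $S_n$, each of size at most $r$, such that at least $k$ elements belong to at least $D$ sets each. The sets arrive in uniformly random order. An algorithm that knows $n,k,d,D,r,\Delta$ succeeds if it irrevocably selects $k$ distinct elements, each of which belongs to at least $d$ sets arriving after its selection.*

The problem remains difficult because the total frequencies are fixed. An element that has been seen unusually often may simply have used up its occurrences. The following function measures how far an adversary can exploit this. Write $L(a,\rho)=(a-\rho)/\ln(a/\rho)$ for the logarithmic mean, with $L(a,a)=a$.

**Definition 2. Threshold function.** *For $0<R<1$, let $b$ be the solution on $(0,1-R]$ of*
$$b'(t)=L\Big(\frac{b(t)}{t},\frac{R}{1-t}\Big),\qquad b(1-R)=1-R,$$
*and let*
$$\Psi(R)=\int_0^{1-R}\Big(b(t)-\frac{Rt}{1-t}\Big)\frac{dt}{1-t}.$$

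We consider sequences of parameters with $D\to\infty$, $1\le d<D$, and
$$\ln(krD)=o\big((D-d)^3/D^2\big),\qquad \ln(kr)=O(d+\ln D).\tag{1}$$
Under (1), the problem has a sharp threshold at $\ln n=D\Psi(d/D)$. For fixed $k$ and $r$ this gives the following critical values.

| Regime | Critical value, up to a factor $1+o(1)$ |
|---|---|
| $d$ fixed | $D=\ln n/\ln\ln n$ |
| $d=\lceil RD\rceil$, $R$ fixed | $D=\ln n/\Psi(R)$ |
| $\ln n\ll D\le n^{o(1)}$ | $D-d=(\frac92D^2\ln n)^{1/3}$ |

Thus, when $D=\Theta(\log n)$, random order allows $\Theta(\log n)$ future occurrences to be guaranteed with probability tending to one, and we identify the best constant.

**Contributions.** First, we construct singleton streams on which, above the threshold, even the first selection of any algorithm fails with probability $1-o(1)$. Second, we give an algorithm that succeeds below the threshold. Together these form Theorem 6. Third, for sets of any size we prove a guarantee within a constant factor of the threshold, and give an example showing that some loss is necessary (Theorems 8 and 9).

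## 2 Related Work

Awerbuch et al. (1996) introduced the problem of picking one winner in adversarial order and solved it with exponentially increasing selection probabilities. Jain and Galhotra (2014) adapted that method to $k$ elements. Konrad (2021) used ratios between the numbers of elements above successive counts to find frequent elements with witnesses, also in adversarial order. To our knowledge, the random-order threshold has not been studied.

Gupta and Singla (2020) survey random-order models. A standard approach observes a prefix and commits to what looks best; Oren and Lucier (2014) study commitments of this kind in online social choice. For our problem, Chernoff and union bounds for the leader of a prefix give a loss $D-d$ of order $(D^2\log n)^{1/3}$. That order of magnitude is therefore not new as an upper bound. The argument needs $D=\Omega(\log n)$ and does not identify the threshold. Garivier et al. (2016) found sharp constants for explore-then-commit strategies with two Gaussian arms. Their rewards are independent over time, whereas our elements can be exhausted.

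Two ideas in our algorithm come from statistics. Inferring the future of an element from the numbers of elements with nearby counts goes back to Good (1953) and Robbins (1956). The monotonicity argument in Lemma 1 resembles the one Benjamini and Yekutieli (2001) use to control false discoveries under positive dependence.

When $d=o(D)$, our lower bound is the classical maximum-load calculation for balls in bins (Raab and Steger, 1998). The other regimes need the construction of Section 4.3.

## 3 Algorithm

The algorithm draws $\Delta$ independent uniform numbers from $(0,1)$, sorts them, and uses them as time stamps for the arriving sets. Since the order is uniformly random, the sets of the instance receive independent uniform stamps. From now on, time refers to these stamps.

| Symbol | Meaning |
|---|---|
| $x_y$ | frequency of element $y$ in the whole stream |
| $c_y(t)$ | count of $y$ up to time $t$ |
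| $N_j(t)$ | number of elements with $c_y(t)\ge j$ |
| $p(x,j,t)$ | $\binom xj t^j(1-t)^{x-j}$ |

*Table 1: Notation.*

A *checkpoint* is a pair $(t,j)$ with $0<t<1$ and $j\in\{1,\dots,D\}$. Suppose that many elements of count at least $j$ were nearly exhausted. We would then expect many similar elements to have reached only a lower count $i$. Algorithm 1 commits when there are too few of these.

**Algorithm 1** Random-order min-d-occur prediction

```
Require: k, d, D, error parameter δ, a list of at most D checkpoints
1: η ← δ/(kD²)
2: for each checkpoint (t,j), in order of time, do
3:    read all remaining sets with stamp at most t
4:    if N_j(t) ≥ k and, for some 0 ≤ i < j,
         N_i(t)·p(j+d,j,t) ≤ η·N_j(t)·p(j+d,i,t) then
5:       return a uniform k-subset of {y : c_y(t) ≥ j}
6:    end if
7: end for
8: return nothing
```

A checkpoint is *populated* if $N_j(t)\ge k$, and it *fires* if the whole condition in line 4 holds. Both events are defined whether or not the algorithm has already stopped.

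## 4 Analysis

We first show that Algorithm 1 rarely makes a false prediction. We then study the curve $b$, which supplies both the checkpoints and the hard streams.

**Lemma 1.** *For any collection of sets in random order, with or without the promise, Algorithm 1 returns an element with fewer than $d$ future occurrences with probability at most $\delta$.*

*Proof.* Fix a checkpoint $(t,j)$ and $i<j$. Put $h=j-i$ and $q=p(j+d,j,t)/p(j+d,i,t)$, and omit $t$ from the counts. Let $B$ be the number of elements with $c_y\ge j$ and $x_y-c_y<d$. We claim that $\mathbb E[B/N_i]\le q$, where $0/0=0$.

For $i\le c\le x_y$, let $f_y(c)=\mathbb E[1/N_i\mid c_y=c]$. Given $c_y=c$, the arrived sets containing $y$ form a uniform $c$-subset of all sets containing $y$, and the other sets arrive independently. Adding one arrived set cannot decrease $N_i$, so $f_y$ is nonincreasing. Also, if $j\le c\le x_y<c+d$, then
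$$\frac{p(x_y,c,t)}{p(x_y,c-h,t)}=\prod_{m=0}^{h-1}\frac{(x_y-c+m+1)t}{(c-m)(1-t)}\le\prod_{m=0}^{h-1}\frac{(d+m+1)t}{(j-m)(1-t)}=q.$$
Replacing each such $c$ by $c-h$ gives
$$\mathbb E[B/N_i]\le q\sum_y\sum_{c=i}^{x_y}p(x_y,c,t)f_y(c)=q\Pr[N_i\ge1]\le q.$$

If the checkpoint fires through $i$, a uniform $k$-subset contains a false prediction with probability at most $kB/N_j\le k\eta B/(qN_i)$. The last expression has expectation at most $k\eta$. There are at most $D^2$ choices of a checkpoint and an index $i$. □

### 4.1 The curve

Put $a=b/t$, $\rho=R/(1-t)$, $w=\ln(a/\rho)$, and $\beta(w)=(1-e^{-w})/w$ with $\beta(0)=1$. The equation in Definition 2 reads $b'=a\beta(w)$, or equivalently
$$t\,w'=\beta(w)-\frac1{1-t},\qquad w(1-R)=0.\tag{2}$$
We will use the fact that
$$(w+2)\beta(w)\text{ is nonincreasing for }w\ge0.\tag{3}$$
Indeed, its logarithmic derivative is $1/(e^w-1)-1/(w+w^2/2)\le0$.

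**Lemma 2.** *The curve $b$ exists and is an increasing bijection of $(0,1-R]$. It satisfies $w\ge0$ and*
$$\ln a\ge\frac{(1-R-b)^2}{4(1-R)}.\tag{4}$$
*The function $\Psi$ is positive and continuous, and*
$$\Psi(R)=\ln\frac1R-1+R-Q(R),\qquad Q(R)=\int_0^{1-R}b'(t)\ln\frac1{1-t}\,dt.\tag{5}$$
*As $R\to0$, we have $Q(R)\to0$ and $Q(R)/R\to\infty$. As $R\to1$, we have $\Psi(R)\sim\frac29(1-R)^3$.*

*Proof.* For $w\ge0$, the right side of (2) lies in $[-1/R,0)$. The solution therefore extends backward to all of $(0,1-R]$, with $w>0$ for $t<1-R$. Since $ta'/a=\beta-1\le0$ and $a(1-R)=1$, we have $a\ge1$, that is, $b\ge t$. Since $b$ is increasing, $b\le1$ and $w\le\ln(1/(Rt))$. Hence
$$\frac{tb'}b=\beta(w)\ge\frac1{1+w}\ge\frac1{1+\ln(1/(Rt))},$$
and integration gives $b(0+)=0$.

Next, $w\ge\ln((1-t)/R)\ge\ln((1-b)/R)\ge1-R-b$. By (3),
$$-\frac{d\ln a}{db}=\frac{1/\beta(w)-1}{b}\ge\frac w{2b}\ge\frac{1-R-b}{2(1-R)}.$$
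Integrating proves (4).

Positivity of $\Psi$ follows from $w>0$. Continuity follows from continuous dependence on $R$ and bounded convergence. Integration by parts gives $Q=(1-R)\ln(1/R)-\int_0^{1-R}b/(1-t)\,dt$. Together with $\int_0^{1-R}Rt/(1-t)^2\,dt=1-R-R\ln(1/R)$, this proves (5).

Fix $t$ and let $R\to0$. The bounds on $w$ give $\beta(w)\sim1/\ln(1/R)$, and we have $\beta(w)\le b'\le\beta(w)/t\le 1/t$. Dominated convergence gives $Q\to0$. Fatou's lemma gives $\liminf Q(R)\ln(1/R)\ge1$, so $Q/R\to\infty$.

Finally, let $\sigma=1-R\to0$ and substitute $t=\sigma z$, $w=\sigma v$. Equation (2) becomes
$$z\frac{dv}{dz}=\frac{\beta(\sigma v)-1}{\sigma}-\frac z{1-\sigma z},\qquad v(1)=0.$$
The right side extends smoothly to $\sigma=0$, where it equals $-v/2-z$. Thus $v\to\frac23(z^{-1/2}-z)$, and
$$\frac{b-t\rho}{\sigma^2}=\frac{t\rho(e^w-1)}{\sigma^2}\to\frac23\big(z^{1/2}-z^2\big).$$
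Since $b'\ge\rho$, we have $(b-t\rho)'\ge-t/R$, and so $0\le b-t\rho\le\sigma^2/R$. Bounded convergence gives $\Psi/\sigma^3\to\frac23(\frac23-\frac13)=\frac29$. □

Lemma 2 has two consequences that we use repeatedly:
$$\Psi(R)=\Omega\big((1-R)^3\big),\qquad\text{and}\qquad\ln\tfrac1{R'}\sim\ln\tfrac1R\ \Longrightarrow\ \Psi(R')\sim\Psi(R).\tag{6}$$

We now relate the curve to binomial probabilities. Let
$$I(x,j,t)=j\ln\frac j{xt}+(x-j)\ln\frac{x-j}{x(1-t)}.$$
In the region $xt\le j$, the function $I$ is nonincreasing in both $x$ and $t$. For integers $0<j<x$, we have $p(x,j,t)=e^{-I(x,j,t)}p(x,j,j/x)$. Since $j$ is a mode of $\mathrm{Bin}(x,j/x)$,
$$\frac{e^{-I(x,j,t)}}{x+1}\le p(x,j,t)\le e^{-I(x,j,t)}.\tag{7}$$

Given $0<d'<D'$, take the curve with $R=d'/D'$. For real $0<j\le D'-d'$, define $t_j$ by $D'b(t_j)=j$. Note that $D't_j\le j$. Define
$$s(x)=I(x,x-d',t_{x-d'})\quad\text{for }d'<x\le D',\qquad s(d')=D'\Psi(d'/D').$$
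The next lemma says that the cost $I(x,j,t_j)$ of reaching the curve is smallest at the point where exactly $d'$ occurrences remain. This property is the reason for the logarithmic mean.

**Lemma 3.** *Let $g>0$ be real.*

*(a) The function $s$ is continuous on $[d',D']$, with $s(D')=0$ and $0\le-s'(x)\le\ln(x/d')$.*

*(b) If $j>0$ and $j+d'+g\le x\le D'$, then $I(x,j,t_j)\ge s(x)+\dfrac{g^4}{36D'^2(D'-d')}$.*

*(c) If $g<j\le D'-d'$ and $j<x\le j+d'-2g$, then $I(x,j,t_j)\ge I(x,j-g,t_{j-g})+\dfrac{g^3}{3d'^2}$.*

*Proof.* By homogeneity we may take $D'=1$ and $d'=R$. Fix $x$ and let $F(j)=I(x,j,t_j)$. At $t=t_j$, put $\rho_x=(x-j)/(1-t)$ and $w_x=\ln(a/\rho_x)$. Since $\rho_x\le1$,
$$w_x\ge\ln a\ge0,\qquad w_x-w=\ln\frac R{x-j}.$$
We have $\partial_jI=w_x$, $\partial_tI=\rho_x-a=-aw_x\beta(w_x)$, and $dt_j/dj=1/(a\beta(w))$. Therefore
$$F'(j)=w_x\Big(1-\frac{\beta(w_x)}{\beta(w)}\Big).$$
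By (3), $F'\le0$ for $j\le x-R$ and $F'\ge0$ for $j\ge x-R$, and
$$|F'(j)|\ge\frac{w_x}{w_x+2}\,|w_x-w|.\tag{8}$$

(a) Since $F'(x-R)=0$, we get
$$-s'(x)=-\partial_xI=\ln\frac xR-\ln\frac1{1-t_{x-R}}.$$
This is nonnegative because $xt_{x-R}\le x-R$. Also $s(1)=I(1,1-R,1-R)=0$. Integrating over $(R,1]$ and using (5) gives $s(R+)=\Psi(R)$.

(b) Consider the point $x-R-h$, where $0\le h\le g$. There $|w_x-w|=\ln(1+h/R)\ge h$. By (4), $w_x\ge h^2/(4(1-R))$, and this lower bound is at most $1/4$. Hence (8) gives $-F'\ge h^3/(9(1-R))$. Integrate over $h$, and use that $F$ is nonincreasing on $[j,x-R]$.

(c) Throughout $[j-g,j]$ we have $w_x\ge w_x-w\ge\ln(R/(R-g))\ge g/R$. Since $g<R$, (8) gives $F'\ge(g/R)^2/3$. □

### 4.2 The algorithm commits

The argument runs backward in time. If a populated checkpoint does not fire, then many elements have slightly smaller counts. Some $k$ of them are likely to have arrived early enough to populate the preceding checkpoint. This cannot continue to the first checkpoint unless $n$ is large.

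**Lemma 4.** *Let $0<\delta<1$ and $\Lambda=\ln(krD/\delta)$. Let $g,M$ be positive integers, and put $d'=d+2g$ and $D'=d'+1+Mg$. Suppose that $D'\le D$ and*
$$g^3\ge24\Lambda d'^2,\qquad(D-D')^2(D'-d')\ge2\Lambda D^2,\qquad\ln n<D'\Psi(d'/D')-4\Lambda.$$
*With checkpoints $(t_j,j)$ for $j=1,1+g,\dots,1+Mg$, Algorithm 1 succeeds on every instance with probability at least $1-3\delta$.*

*Proof.* By Lemma 1, it suffices to show that some checkpoint fires with probability at least $1-2\delta$.

*The last checkpoint.* Here $j=D'-d'$ and $t=j/D'$. The count of a promised element dominates $\mathrm{Bin}(D,t)$. By the Chernoff bound, it is below $j$ with probability at most $\exp(-(D-D')^2t/(2D))\le\delta/k$. So this checkpoint is populated with probability at least $1-\delta$.

*One step backward.* Consider a checkpoint $(t,j)$ and put $x=j+d$, so that $x+1\le D$ and $xt\le j$. Then $p(x,i,t)\le p(x,j,t)$ for all $i\ge j$. If the checkpoint is populated but does not fire, then
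$$N_i(t)\ge\frac\delta{D^2}\cdot\frac{p(x,i,t)}{p(x,j,t)}\qquad\text{for all }i<j.\tag{9}$$

Suppose $j>1$. Let $t'=t_{j-g}$ and $\pi_i=\Pr[\mathrm{Bin}(i,t'/t)\ge j-g]$. By binomial thinning, (7), and Lemma 3(c),
$$\sum_{i=0}^x p(x,i,t)\pi_i\ge p(x,j-g,t')\ge\frac{e^{8\Lambda}}D\,p(x,j,t).$$
So some $i$ satisfies $p(x,i,t)\pi_i\ge e^{8\Lambda}D^{-2}p(x,j,t)$. As $e^{8\Lambda}>D^2$, this $i$ is less than $j$.

Condition on which sets have arrived by time $t$, and suppose that (9) holds. The stamps of these sets are independent and uniform in $(0,t)$. For each element counted by $N_i(t)$, fix $i$ arrived sets containing it. Let $Y$ be the number of these elements for which at least $j-g$ of the fixed sets arrive by time $t'$. Then $N_{j-g}(t')\ge Y$, and
$$\mu=\mathbb EY=N_i(t)\pi_i\ge\delta D^{-4}e^{8\Lambda}\ge4krD^2/\delta.$$
Each indicator in $Y$ shares a stamp with at most $rD$ indicators, including itself. Thus $\operatorname{Var}Y\le rD\mu$, and Chebyshev's inequality gives $\Pr[Y<k]\le4rD/\mu\le\delta/D$.

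There are fewer than $D$ steps. With probability at least $1-2\delta$, therefore, either some checkpoint fires or $(t_1,1)$ is populated.

*The first checkpoint.* Suppose $(t_1,1)$ is populated but does not fire, and put $x=d+1$. Then $n\ge\delta D^{-2}p(x,i,t_1)/p(x,1,t_1)$ for every $i$. For $i=0$ this is (9), and for $i\ge1$ the right side is at most one. Choose $i$ with $p(x,i,t_1)\ge1/D$. By (7), the monotonicity of $I$, and Lemma 3(a),
$$\ln n\ge I(d+1,1,t_1)-3\Lambda\ge s(d'+1)-3\Lambda\ge s(d')-4\Lambda.$$
This contradicts the hypothesis on $n$. □

### 4.3 Hard streams

We use about $e^{s(x)}$ elements of frequency $x$, with $d'$ slightly below $d$. Call an element *good* at a given moment if it has at least $d$ occurrences left. We show that, at all times, every good element is greatly outnumbered by elements that have the same count and are not good.

**Lemma 5.** *Let $1\le g<d<D$ be integers, and put $d'=d-g$ and*
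$$H=\exp\Big(\frac{g^4}{72D^2(D-d')}\Big).$$
*Suppose that $H\ge k$ and $n\ge2DH\exp(D\Psi(d'/D))$. There is a distribution on singleton instances under which the first selection of any algorithm is good with probability $O(D^6/H)$. This holds even if the algorithm knows the multiset of frequencies.*

*Proof.* Use Lemma 3 with $D'=D$. For each integer $x\in[d',D]$, take $n_x=\lceil He^{s(x)}\rceil$ elements of frequency $x$. This uses at most $n$ elements, and $n_D\ge k$. The remaining elements have frequency zero. Assign the frequencies to the labels in $S_n$ by a uniform permutation.

*Expected numbers.* For $0\le j\le D-d$, put $\mu(j,t)=n_{j+d'}\,p(j+d',j,t)$. We claim that for $j+d\le x\le D$ and all $t\in(0,1)$,
$$n_x\,p(x,j,t)\le\frac2H+\frac{2D}{H^2}\,\mu(j,t).\tag{10}$$

Suppose $j\ge1$. For $t\le t_j$, Lemma 3(b) gives $I(x,j,t)\ge I(x,j,t_j)\ge s(x)+2\ln H$, so the left side is at most $2/H$. At $t=t_j$, (7) gives $\mu(j,t_j)\ge H/D$. The ratio $n_xp(x,j,t)/\mu(j,t)$ is therefore at most $2D/H^2$ at $t_j$. This ratio is proportional to $(1-t)^{x-j-d'}$, so the bound persists for $t\ge t_j$.

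Suppose $j=0$. For small real $h>0$, Lemma 3(b) gives
$$s(x)+\frac{(g-h)^4}{36D^2(D-d')}\le I(x,h,t_h)\le I(h+d',h,t_h)=s(h+d').$$
Letting $h\to0$ shows that $n_x/n_{d'}\le2/H^2$. This completes the proof of (10).

*All times at once.* For the analysis, give the sets independent uniform stamps. Except with probability $2/H$, all stamps lie in $[1/(\Delta H),\,1-1/(\Delta H)]$. In that case every prefix of the stream occurs at some time in this range. Divide the range into intervals on which $\ln(t/(1-t))$ increases by at most $1/D$. Since $\ln H\le D$ and $s(d')\le D\ln D$, we have $\ln(\Delta H)=O(D\ln D)$, so $O(D^3)$ intervals suffice.

Fix an interval $[t,t']$ and $j\le D-d$, and write $\mu=\mu(j,t)$. Let $X$ be the number of elements of frequency at least $j+d$ whose count equals $j$ at some time in the interval. Let $Y$ be the number of elements of frequency $j+d'$ whose count equals $j$ throughout it.

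For an element of frequency $x$, the probability of having count $j$ at some time is at most $\binom xjt'^j(1-t)^{x-j}\le3p(x,j,t)$. The probability of having count $j$ throughout is $\binom xjt^j(1-t')^{x-j}\ge p(x,j,t)/3$. By (10),
$$\mathbb EX\le\frac{6D^2}H\Big(1+\frac\mu H\Big),\qquad\mathbb EY\ge\frac\mu3.$$

By Markov's inequality, $X<(1+\mu/H)/2$ except with probability $12D^2/H$. If $\mu\le H$, this means that $X=0$. If $\mu>H$, it gives $X<\mu/H$. In the latter case the binomial variable $Y$ is at least $\mu/6$ except with probability $12/H$, by Chebyshev's inequality. In both cases $X\le6Y/H$.

Take a union bound over the intervals and over $j$. Except with probability $O(D^6/H)$, after every prefix the good elements make up at most a $6/H$ fraction of each class of elements with equal count.

*Indistinguishability.* Fix the coins of the algorithm. Given the labelled frequencies, a particular prefix of length $m$ with counts $c_y$ has probability
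$$\frac{(\Delta-m)!}{\Delta!}\prod_y x_y(x_y-1)\cdots(x_y-c_y+1).$$
The posterior distribution of the frequencies is thus invariant under exchanging elements of equal count. The decision to select is determined by the prefix. Hence the probability that the first selection is good equals the expected fraction of good elements in its class, which is at most $6/H+O(D^6/H)$. □

### 4.4 The threshold

**Theorem 6.** *Fix $\varepsilon\in(0,1)$, and let $D\to\infty$ with $1\le d<D$ and (1).*

*(i) If $\ln n\le(1-\varepsilon)D\Psi(d/D)$, then for large $D$, Algorithm 1 with suitable checkpoints succeeds on every instance with probability at least $1-3/D$.*

*(ii) If $\ln n\ge(1+\varepsilon)D\Psi(d/D)$, there is a distribution on singleton instances under which the first selection of any algorithm has $d$ future occurrences with probability $o(1)$.*

*Proof.* Put $R=d/D$ and $K=(D-d)^3/D^2$. By (6), $K=O(D\Psi(R))$. By passing to subsequences, we may assume that $R$ either tends to zero or is bounded away from zero.

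(i) Take $\delta=1/D$, so that $\Lambda=o(K)$. Let $u=\lceil(24\Lambda D^2)^{1/3}\rceil$ and
$$g=\begin{cases}u&\text{if $R$ is bounded away from zero},\\ \lceil\max(d,216\Lambda)\rceil&\text{if }R\to0.\end{cases}\tag{11}$$
Both $u$ and $g$ are $o(D-d)$. In Lemma 4, take the largest $M$ for which $D'\le D-u$. The first displayed hypothesis holds because $d'\le D$ in the first case and $d'\le3g$ in the second. The second holds because $D'-d'\ge u$ for large $D$.

We also have $\ln(D'/d')\sim\ln(D/d)$. In the first case, the difference is $O(u/D)=o(1-R)$. In the second case, this follows from $D'\sim D$ and $d'=O(d+\ln D)$, which holds by (1). By (6), $D'\Psi(d'/D')-4\Lambda\sim D\Psi(R)$. So the third hypothesis holds for large $D$.

(ii) Suppose first that $R$ is bounded away from zero. Let $\gamma=(\ln(kD)/K)^{1/5}\to0$, and apply Lemma 5 with $g=\lceil\gamma(D-d)\rceil$. Then $\ln H=\omega(\ln(kD))$ and $\ln H=o(K)$. By (6), $\Psi(d'/D)\sim\Psi(R)$. The hypotheses of the lemma hold for large $D$, and $D^6/H\to0$.

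Now suppose that $R\to0$, so that $\Psi(R)\sim\ln(1/R)$. Put $\lambda=dR^{\varepsilon/2}$, and draw $\Delta=\lceil\lambda n\rceil$ independent uniform singletons. The future is independent of the past. By Markov's inequality, the first selection is good with probability at most $\Delta/(nd)=o(1)$.

It remains to check the promise. For large $D$ we have $\Delta\ge D$. The expected number $\mu$ of elements of frequency at least $D$ satisfies
$$\mu\ge n\binom\Delta Dn^{-D}\Big(1-\frac1n\Big)^\Delta\ge n\Big(\frac\lambda D\Big)^De^{-2d-2}.$$
Hence $\ln\mu\ge(\varepsilon/2-o(1))D\ln(1/R)$, and $\mu/k\to\infty$. The indicators being counted are pairwise negatively correlated (Dubhashi and Ranjan, 1998), so their sum has variance at most $\mu$. The promise thus holds with probability $1-o(1)$, and we condition on it. □

**Corollary 7.** *Let $k,r$ be fixed and let $n\to\infty$. In each regime of the table in Section 1, the optimal success probability tends to one at $1+\varepsilon$ times the critical value, and to zero at $1-\varepsilon$ times that value. In the last two regimes, $k$ and $r$ may be $n^{o(1)}$.*

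*Proof.* Condition (1) holds in each case. Apply Theorem 6 and the asymptotics in Lemma 2. □

## 5 Sets of Unrestricted Size

The bound $r$ was needed only for the variance estimate in Lemma 4. We can avoid that estimate by placing all checkpoints at a single time. Let $\varphi(z)=z-1-\ln z$ and
$$\Psi_0(R)=\max_{0\le t\le1-R}t\,\varphi\Big(\frac R{1-t}\Big).$$
This function is positive and continuous. As $R\to0$, taking $t$ close to one gives $\Psi_0(R)\sim\ln(1/R)$. As $R\to1$,
$$\Psi_0(R)\sim\max_{0\le t\le 1-R}\tfrac12t(1-R-t)^2=\tfrac2{27}(1-R)^3.$$
Thus $\Psi_0$ also satisfies (6). The ratio $\Psi/\Psi_0$ is bounded, with limits $1$ and $3$ at the two ends.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$, let $D\to\infty$ with $1\le d<D$, and assume (1) with $r$ replaced by $1$. If $\ln n\le(1-\varepsilon)D\Psi_0(d/D)$, then for large $D$, Algorithm 1 with suitable checkpoints succeeds with probability at least $1-2/D$ on every instance, whatever the sizes of its sets.*

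*Proof.* Take $\delta=1/D$ and $\Lambda=\ln(kD^2)$, and define $R,K,u,g$ as in the proof of Theorem 6(i). Put $d'=d+g$, $D'=D-u$ and $R'=d'/D'$. Let $t$ attain $\Psi_0(R')$. Then
$$t\ge\Psi_0(R')/\varphi(R')=\Omega(1-R'),$$
so $t\ge u/D$ for large $D$. Put $\lambda=d't/(1-t)$ and $J=\lceil D't\rceil$, so that $\lambda\le J\le D-d$. Use the checkpoints $(t,j)$ for those $j=J,J-g,\dots$ that exceed $\lceil\lambda\rceil$.

By the Chernoff bound, $N_J(t)\ge k$ except with probability $k\exp(-u^2t/(2D))\le\delta$. In that case every checkpoint is populated. Suppose that none fires. Taking $i=\max(j-g,\lceil\lambda\rceil)$ at checkpoint $j$ gives
$$N_i(t)\ge\eta N_j(t)\prod_{l=i+1}^j\frac{l(1-t)}{(j+d-l+1)t}\ge\eta N_j(t)\prod_{l=i+1}^j\frac l\lambda.$$
Multiply these inequalities and compare the resulting sum of logarithms with an integral. Since $\lambda\ge1/D$ and $\ln(1/\eta)\le2\Lambda$,
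$$\ln n\ge\int_\lambda^{D't}\ln\frac z\lambda\,dz-\ln(1+D)-2\Lambda\Big(\frac{D-d}g+1\Big).$$
The integral equals $D'\Psi_0(R')\sim D\Psi_0(R)$. The subtracted terms are $o(K)$ in the first case of (11) and $O(D)$ in the second. In both cases they are $o(D\Psi_0(R))$, which contradicts the hypothesis on $n$. So some checkpoint fires, and Lemma 1 finishes the proof. □

Theorem 6(ii) still applies when large sets are allowed. The threshold is therefore unchanged when $d=o(D)$. The next example shows that it does change when $d/D$ is a small constant.

**Theorem 9.** *For every sufficiently small fixed $R>0$ there is an $\varepsilon>0$ with the following property. Let $k=1$, $d=\lceil RD\rceil$ and $\ln n\ge(1-\varepsilon)D\Psi(R)$. If sets may have any size, the optimal worst-case success probability tends to zero as $D\to\infty$.*

*Proof.* By Lemma 2, $\Psi(R)-\ln(1/R)+1=R-Q(R)$ is negative for small $R$ and tends to zero as $R\to0$. Fix $R_1$ at which it is negative. For all sufficiently small $R<R_1$, we then have $\Psi(R_1)+\ln(R_1/R)<\Psi(R)$. Choose $q<R/R_1$ and $\varepsilon>0$ such that
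$$(1+\varepsilon)\Psi(R_1)+\ln(1/q)<(1-\varepsilon)\Psi(R).\tag{12}$$

Let $d_1=\lfloor R_1D\rfloor$. Take the singleton distribution of Theorem 6(ii) for $d_1$ and $D$, on $\lceil\exp((1+\varepsilon)D\Psi(d_1/D))\rceil$ elements. Replace each element by a cluster of $\lceil Dq^{-D}\rceil$ new elements. Replace each singleton by a random subset of its cluster that contains each member independently with probability $q$. By (12), at most $n$ elements are used for large $D$. With probability at least $1-e^{-D}$, the cluster of a promised element has a member of frequency at least $D$.

An algorithm for the new stream yields one for the singleton stream: generate the subsets online, and select the cluster of the selected member. By Theorem 6(ii), the probability of selecting a cluster with at least $d_1$ occurrences left is $o(1)$. The future subsets are drawn independently of the selection. So if fewer than $d_1$ occurrences are left, the future count of the selected member is dominated by $\mathrm{Bin}(d_1,q)$. Since $qR_1<R$, this count reaches $d$ with probability $o(1)$. Conditioning on the promise completes the proof. □

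## 6 Discussion

For streams of small sets in random order, the min-d-occur guarantee can be extended up to the threshold $\ln n=D\Psi(d/D)$ and no further, in the range (1). One curve gives both the times at which the algorithm should test and the frequencies that the adversary should use. The algorithmic guarantees also apply to exchangeable streams, such as independent samples from a fixed distribution, conditioned on the promise. The threshold is asymptotic, so it does not certify the particular parameter values in the experiments of Jain and Galhotra.

Two questions remain open. For unrestricted sets, Theorems 8 and 9 do not determine the exact threshold when $d/D$ is bounded away from zero. We have also not determined the threshold when $k$ is a fixed power of $n$.
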